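# Sharp Robustness Limits of a Mean-Field Density Feedback Law under Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density feedback steers a robotic swarm using estimates of its mean-field density and of the gradient of that density. Zheng, Han and Lin proposed such a law, together with an input-to-state stability (ISS) theorem in which the tracking error and the estimation errors are measured in $L^2$. We determine how far these two norms can be improved. We work with the mean-field model on a bounded convex domain in $\mathbb R^n$, $n\ge2$, with smooth and uniformly positive target, gain and diffusion, and we treat the two estimation errors as independent bounded inputs. For $1\le r\le 2\le q<\infty$, we prove that the $L^q$ tracking error is ISS with respect to the $L^r$ estimation errors if and only if
$$r>\frac{2n}{n+1}\qquad\text{and}\qquad\frac1q>\frac1r-\frac1n .$$
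At and below the threshold $2n/(n+1)$, control is lost completely. Gradient errors that are arbitrarily small in $L^r$ at all times can drive the swarm from the target, exactly and in any given time, to any smooth positive density that agrees with the target near the boundary.

## I. Introduction

A large swarm can be controlled through its mean-field density, by letting each robot follow a velocity field computed from that density [1]–[3]. The density and its gradient must be estimated, and the gradient is the harder of the two. Since norms of functions are not equivalent, the designer of an estimator needs to know in which norm the errors must be small.

Zheng, Han and Lin [1] introduced a law in which the density appears in no denominator. Their Theorem 4 states that the $L^2$ tracking error is ISS with respect to the $L^2$ estimation errors, and their interconnection theorem rests on it. The gain in their proof contains a factor that is controlled only by the maximum of the density along the trajectory. Thus even for these norms, a gain valid for all trajectories needs a further argument. More recently, Pascual and Martínez [4] proved ISS in the Wasserstein distance for a class of gradient flows. They assume that the velocity disturbance is bounded in $L^2$ weighted by the current density.

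The closed loop of [1] is a viscous quadratic porous medium equation in which the error acts as a drift. For porous medium equations, Kim and Zhang [5] proved that an $L^r$ bound on the drift keeps solutions bounded if $r>n$, but not if $r=n$. The closest $L^q$ estimates that we know are those of Hwang, Kang and Kim [6, Thm. 2.4]. For quadratic diffusion and drifts with no assumption on their derivatives, their conditions require $r>2$ for every $q>1$, although scaling only suggests $1/q\ge1/r-1/n$. We know of no earlier $L^q$ estimate for general drifts with $r<2$.

In this work, we decide ISS for every pair $1\le r\le2\le q<\infty$, under the assumptions of Section III. There are three contributions.

1. For $r\le2n/(n+1)$, arbitrarily small gradient errors can make the swarm follow any smooth positive path of densities that agrees with the target near the boundary. The path is followed to any accuracy in $L^2$, with exact endpoints (Theorem 1). Scaling does not predict this obstruction: for $q=2$ it would allow every $r>2n/(n+2)$.
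2. For $r>2n/(n+1)$ and $1/q>1/r-1/n$, global ISS holds with exponential decay and a gain independent of the trajectory (Theorem 2).
3. ISS fails for $1/q\le1/r-1/n$, including the case of equality (Theorem 3).

Our methods borrow from two areas. The first construction removes a defect flux in steps, as in the convex integration scheme of Modena and Székelyhidi [7]. Fast concentrated bumps were used by Modena and Sattig [8], and a single moving building block by Bruè, Colombo and Kumar [9]. We reach the endpoint exponent by nesting many flat bumps. The stability proof uses the Wasserstein Moreau–Yosida envelope [10], Gangbo's dual variation [11], and displacement convexity [12], [13], in the spirit of the flow interchange method [14]. We add pointwise bounds on the dual potential and a regularization parameter that shrinks to zero at the observation time.

Section II collects tools, and Section III states the problems. Section IV contains the results and their proofs. Section V concludes.

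## II. Preliminaries

### A. Notations

Throughout, $\Omega\subset\mathbb R^n$ is bounded, open and convex, and $n\ge2$. We write $\|f\|_r$ for the $L^r(\Omega)$ norm, and $\|f\|_{\infty,r}=\operatorname{ess\,sup}_t\|f(t)\|_r$. Set
$$\frac1{r'}=1-\frac1r,\qquad\frac1{r^*}=\frac1r-\frac1n,\qquad r_c=\frac{2n}{n+1},$$
with $r^*=\infty$ if $r=n$. Then $r>r_c$ if and only if $r'<r^*$.

A *density* is a nonnegative function with integral one. We fix a smooth radial density $\eta$ compactly supported in the open unit ball, and put $\eta_R=R^{-n}\eta(\cdot/R)$. A function on $\bar\Omega\times[0,T]$ is *piecewise smooth* if $[0,T]$ splits into finitely many intervals on each of which it is smooth up to the boundary. Unless stated otherwise, $C,c>0$ depend only on $\Omega$, the exponents, and the bounds on the coefficients in Section III.

### B. The divergence equation

**Lemma 1** (Bogovskii; see [15, Sec. III.3]). *Let $U$ be bounded, open and convex. There is a linear operator $\mathcal B_U$ that maps each $g\in C_c^\infty(U)$ with zero integral to a field in $C_c^\infty(U;\mathbb R^n)$, such that*
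$$\nabla\cdot\mathcal B_Ug=g,\qquad|\mathcal B_Ug(x)|\le C_U\int_U|g(y)|\,|x-y|^{1-n}dy.$$
*The constant is the same for all balls. Smooth families supported in a fixed compact set are mapped to such families.*

By Young's inequality, $\mathcal B_U$ is bounded in every $L^r$ norm.

### C. A transport inequality

**Lemma 2.** *Let $p,\nu$ be densities on $\Omega$. Let $\Psi$ be convex on $\mathbb R^n$, and suppose that $S=\nabla\Psi$ takes values in $\bar\Omega$ and pushes $p$ forward to $\nu$. Put $\lambda=(p/\nu\circ S)^{1/n}$, with $\lambda=0$ where $p=0$. Then for $0\le f\in W^{1,1}(\Omega)$,*
$$\int_\Omega\nabla f\cdot(x-S)\,dx\ge n\int_\Omega f(\lambda-1)\,dx.$$

*Proof.* By McCann's Jacobian theorem [12, Thm. 4.4], the absolutely continuous part of $D^2\Psi$ has determinant $\lambda^n$ at $p$-almost every point. Hence $\Delta\Psi\ge n\lambda$ as measures on $\Omega$. Replace $\Psi$ by $\Psi*\eta_R$ and integrate by parts. The mollified gradient still takes values in $\bar\Omega$, so the boundary term is nonnegative by convexity. Let $R\to0$ and use Fatou's lemma. ∎

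## III. Problem formulation

Robots obeying $dX_t=v\,dt+\sqrt{2\sigma}\,dB_t$, with reflection at $\partial\Omega$, have a mean-field density that satisfies $\partial_tp=-\nabla\cdot(vp)+\sigma\Delta p$ with zero boundary flux. The law of [1] is
$$v=-\alpha\frac{p_*\widehat{\nabla p}-\hat p\nabla p_*}{p_*^2}+\frac{\sigma\nabla p_*}{p_*},\qquad\hat p=p+\epsilon,\quad\widehat{\nabla p}=\nabla p+\epsilon_g .$$
We assume that the target density $p_*(x)$, the gain $\alpha(x,t)$ and the diffusion $\sigma(t)$ are smooth, bounded together with each derivative, and bounded below by positive constants. As in [1, Thm. 4], the errors $\epsilon$ and $\epsilon_g$ are independent inputs. Define
$$\Phi=p-p_*,\quad u=\frac p{p_*},\quad e=\frac{\epsilon_g}{p_*}-\frac{\epsilon\nabla p_*}{p_*^2},\quad J[p]=-(\alpha p+\sigma p_*)\nabla u.$$
The closed loop is
$$\partial_tp+\nabla\cdot(J[p]-\alpha pe)=0.\tag{1}$$

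An *input* is a pair of bounded measurable functions $(\epsilon,\epsilon_g)$ on $\Omega\times(0,T)$. A *solution* is a bounded function $p\in C([0,T];L^2)\cap L^2(0,T;H^1)$ such that each $p(t)$ is a density and
$$\int_\Omega\chi\,(p(t)-p(s))=\int_s^t\!\!\int_\Omega\nabla\chi\cdot(J[p]-\alpha pe)$$
for all Lipschitz $\chi$ and all $s<t$. Boundedness is only qualitative: our stability estimate involves neither $\sup p$ nor $\sup|e|$.

**Definition 1.** System (1) is *$(r,q)$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ (the usual comparison classes [16]) such that every solution, on every interval $[0,T]$, satisfies
$$\|\Phi(T)\|_q\le\beta(\|\Phi(0)\|_q,T)+\gamma\big(\|\epsilon\|_{\infty,r}+\|\epsilon_g\|_{\infty,r}\big).$$

The case considered in [1] is $r=q=2$.

**Problem 1** (Error norm). How small can $r$ be, and what can the errors do when $r$ is too small?

**Problem 2** (Tracking norm). Given $r\le2$, how large can $q$ be?

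We will use the identity
$$J[\tilde p]-J[p]=-(\alpha\tilde p+\sigma p_*)\nabla\frac{\tilde p-p}{p_*}-\alpha(\tilde p-p)\nabla u.\tag{2}$$

**Remark 1.** Our counterexamples are piecewise smooth, and such a solution $p$ is the only one with its input and initial value. Indeed, if $\tilde p$ is another and $z=(\tilde p-p)/p_*$, then (2) gives $\frac d{dt}\int z^2p_*\le-c\|\nabla z\|_2^2+C\|z\|_2\|\nabla z\|_2$, with $C$ depending on $p$ and $e$. Gronwall's inequality gives $z=0$.

## IV. Main results

### A. Loss of control at and below the threshold

In this subsection $r=r_c$. Thus $n/r=(n+1)/2$ and $r^*=r'>2$.

**Theorem 1.** *Let $\bar p$ be smooth and positive on $\bar\Omega\times[0,T]$. Suppose that each $\bar p(t)$ is a density equal to $p_*$ outside a fixed compact subset of $\Omega$. For every $\delta>0$ there are a piecewise smooth input and a positive piecewise smooth solution $p$ of (1) such that*
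$$\epsilon=0,\qquad\|\epsilon_g\|_{\infty,r_c}\le\delta,\qquad\|p-\bar p\|_{\infty,2}\le\delta,$$
*and $p=\bar p$ at $t=0$ and $t=T$.*

The mass will be carried by small fast bumps. A round bump of radius $\rho$ that carries unit flux needs an error of size about $\rho^{n/r-(n+1)/2}$ in $L^r$. This explains the exponent, but gives no smallness at $r=r_c$. We therefore let the error supply only a small fraction of the flux of each bump, and leave the rest to smaller bumps.

**Definition 2.** A *relaxed solution* is a piecewise smooth triple $(p,e,F)$ with
$$\partial_tp+\nabla\cdot(J[p]-\alpha pe+F)=0.$$
We require that $p$ is continuous, that each $p(t)$ is a positive density, that $p-p_*$, $e$ and $F$ vanish outside a fixed compact subset of $\Omega$, and that $F=0$ for $t$ near $0$ and $T$.

**Lemma 3.** *Let $(p,e,F)$ be a relaxed solution with $\min p>\underline p>0$ and $\|F\|_{\infty,1}<M$. Let $0<\kappa\le1/2$. For each of (a) and (b), there is a relaxed solution $(\tilde p,\tilde e,\tilde F)$ with that property:*

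*(a) $\|\tilde F\|_{\infty,1}<(1-\kappa^2/2)M$ and $\|\tilde e\|_{\infty,r}^r\le\|e\|_{\infty,r}^r+CM^{r/2}\kappa^{1+r}$;*

*(b) $\tilde F=0$ and $\|\tilde e\|_{\infty,r}^r\le\|e\|_{\infty,r}^r+CM^{r/2}$.*

*In both cases $\min\tilde p>\underline p$, $\tilde p=p$ at $t=0,T$, and $\|\tilde p-p\|_{\infty,2}$ is as small as we wish. The constant $C$ may depend on $\underline p$, but not on $(p,e,F)$, $M$ or $\kappa$.*

*Proof.* In case (b), put $\kappa=1$. Let $f=\nabla\cdot F$, and fix $M_1$ with $\|F\|_{\infty,1}<M_1<M$. We use a mesh size $h$ and a time step $s$ that divides $T$. Define $R$ by
$$s=R^{(n+2)/2}.$$
We write $o(1)$ for quantities that tend to zero, uniformly in $t$, when first $s\to0$ and then $h\to0$. Constants $C_*$ may depend on $(p,e,F)$, $M$ and $\kappa$. Constants $C_h$ may also depend on $h$.

*Step 1: Collecting the source at finitely many points.* Take a compact set in $\Omega$ that contains the support of every $F(t)$. Let $x_1,\dots,x_K$ be a maximal $h/2$-separated subset of it, and let $B_j=B(x_j,h)$. Then $K\le Ch^{-n}$, and the doubled balls $2B_j$ have bounded overlap. Take a smooth partition of unity $\phi_j\ge0$ on the compact set, subordinate to the $B_j$. Put
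$$Q_j(t)=\int f\phi_j,\qquad\eta^j=\eta_R(\cdot-x_j),\qquad Z_j=\mathcal B_{B_j}(f\phi_j-Q_j\eta^j).$$
Then $\sum_jQ_j=0$ and $|Q_j|\le C_*h^n$. The field $Z=\sum_jZ_j$ satisfies
$$\nabla\cdot Z=f-\sum_jQ_j\eta^j.\tag{3}$$
With $d_j=h^{-1}(|x-x_j|^2+R^2)^{1/2}$, Lemma 1 gives $|Z_j|\le C_*h\,d_j^{1-n}$.

To reduce the velocity needed for this flux, we add density near $x_j$. Let $\zeta\ge0$ be a smooth cutoff equal to one on $B(0,1)$ and supported in $B(0,2)$. Set
$$H_j=h^{1+1/n}d_j^{-(n-2)/2}\,\zeta\big((x-x_j)/h\big).$$
Using $1+H_j\ge H_j^{1-1/n}$, we obtain
$$H_j+|\nabla H_j|\le Ch^{1/n}d_j^{-n/2},\qquad\frac{|Z_j|}{1+H_j}\le C_*h^{1/n^2}d_j^{\frac1n-\frac{n+1}2}.$$
For $0\le b<(n+1)/2=n/r$, the function $\sum_jd_j^{-b}\mathbf 1_{2B_j}$ is bounded in $L^r$, uniformly in $h$ and $R$. Hence $H=\sum_jH_j$ satisfies
$$\|H\|_{W^{1,r}}+\big\|Z/(1+H)\big\|_r=o(1).\tag{4}$$

*Step 2: A timetable.* If $g$ is 1-Lipschitz and $h$ is small, then
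$$\sum_jQ_jg(x_j)\le\int fg+h\|f\|_1\le\|F\|_1+h\|f\|_1\le M_1.$$
Divide $[0,T]$ into slots of length $s$. On a slot $I$, transport the positive part of $\sum_j(\int_IQ_j)\delta_{x_j}$ optimally to its negative part. By Kantorovich–Rubinstein duality, this gives masses $\mu_{jk}\ge0$ with
$$\sum_k(\mu_{jk}-\mu_{kj})=\int_IQ_j,\qquad\sum_{j,k}\mu_{jk}|x_j-x_k|\le M_1s,\qquad\sum_{j,k}\mu_{jk}\le s\|f\|_{\infty,1}.$$
For each positive $\mu_{jk}$, schedule one trip from $x_j$ to $x_k$. A trip consists of a compression, a flight and an expansion. The flight lasts $\mu_{jk}|x_j-x_k|/M$, and the other two stages each last $s_1=s(1-M_1/M)/(2K^2)$. These trips fit into $I$ one after another. So at most one trip is in progress at any time.

*Step 3: The moving bump.* Consider a trip with mass $\mu$ and unit direction $\xi$. For a small constant $c_0$ chosen below, define $\rho$ by
$$\mu^2=c_0M\kappa^2\rho^{n+1}.$$
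Since $\rho^{n+1}\le C_*R^{n+2}$, we have $\rho\le R$ for small $s$. Put
$$P=\frac{\mu}{\det\Lambda}\,\eta\big(\Lambda^{-1}(x-X)\big),\qquad U=\dot X+\dot\Lambda\Lambda^{-1}(x-X),$$
where $\Lambda(t)$ has the eigenvalue $\ell_1$ along $\xi$ and the eigenvalue $\ell_2$ on $\xi^\perp$. The three stages are as follows.

- During compression, $X=x_j$ and $(\ell_1,\ell_2)$ moves linearly from $(R,R)$ to $(\kappa\rho,\rho)$.
- During flight, $\Lambda$ is fixed and $\dot X=(M/\mu)\xi$.
- During expansion, $X=x_k$ and the compression is reversed.

Then $\partial_tP+\nabla\cdot(PU)=0$ during the trip. Between trips, set $P=0$. Since $\Omega$ is convex, all supports stay in a compact subset of $\Omega$.

At every stage, $\kappa\rho\le\ell_1\le\ell_2$ and $\rho\le\ell_2$. Hence $|\partial_\xi P|\le Cc_0M/\mu$ and $|\nabla^\perp P|\le Cc_0\kappa M/\mu$, where $\nabla^\perp$ is the part of the gradient orthogonal to $\xi$. Write $\alpha_*=\alpha/p_*$, and fix $c_0$ so that
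$$\alpha_*|\partial_\xi P|\le\frac M{4\mu},\qquad\alpha_*|\nabla^\perp P|\le\frac{\kappa M}{4\mu}.\tag{5}$$
Also, $\|\nabla P\|_r^r\le C(\mu\ell_1^{-2}\ell_2^{1-n})^r\ell_1\ell_2^{n-1}$, which decreases in both $\ell_1$ and $\ell_2$. Since $r(n+1)/2=n$, it follows that
$$\|\nabla P\|_r^r+\|\dot X\mathbf 1_{P>0}\|_r^r\le C(M/\mu)^r\kappa\rho^n\le CM^{r/2}\kappa^{1-r}.\tag{6}$$
By Sobolev's inequality, $P$ is bounded in $L^{r'}$. It is supported in a ball of radius $R$, so
$$\|P\|_2+\|\nabla P\|_1=o(1).\tag{7}$$
Finally, $|U-\dot X|\le R/s_1$ on the support of $P$. Thus
$$\|(U-\dot X)\mathbf 1_{P>0}\|_r\le C_hR^{1+n/r}/s=C_hR^{1/2}=o(1).\tag{8}$$

*Step 4: The new density.* Let $m_0=2s\|f\|_{\infty,1}$. Define the mass $m_j(t)$ stored at $x_j$ as $m_0+\int_0^tQ_j$, minus the masses of the trips started there, plus the masses of the trips completed there. Then $m_j=m_0$ at the end of each slot, and $0\le m_j\le2m_0$ at all times. The jumps of the $m_j$ cancel those of $P$, so
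$$\partial_t\Big(\sum_jm_j\eta^j+P\Big)+\nabla\cdot(PU)=\sum_jQ_j\eta^j.\tag{9}$$
Moreover, $\|\sum_jm_j\eta^j\|_{W^{1,r}}\le C_hsR^{-(n+1)/2}=C_hR^{1/2}$.

The integral $\bar m$ of $H+\sum_jm_j\eta^j+P$ is constant in time and is $o(1)$. Fix a density $\zeta_0\in C_c^\infty(\Omega)$. Fix also a smooth cutoff $\chi(t)\in[0,1]$ that vanishes near $0$ and $T$ and equals one near the time support of $F$. For small $s$, at times when $\chi\ne1$ we have $P=0$, $Z=0$ and $m_j=m_0$. Set
$$\Theta_0=H+\sum_jm_j\eta^j-\bar m\zeta_0,\qquad\Theta=\chi\Theta_0,$$
$$\tilde p=p+\Theta+P,\qquad W=Z-\mathcal B_\Omega(\dot\chi\Theta_0).$$
The function $\dot\chi\Theta_0$ has zero integral, so $W$ is well defined. The density $\tilde p$ is continuous and equals $p$ near $t=0,T$. Once $\bar m$ is small, it satisfies $\tilde p>\underline p+\chi H+P$. By (4), (7) and Sobolev's inequality,
$$\|\Theta\|_{W^{1,r}}+\|\Theta\|_{r'}+\|W/\tilde p\|_r+\|\tilde p-p\|_2=o(1).\tag{10}$$
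By (3) and (9),
$$\partial_t\tilde p+\nabla\cdot\big(J[p]-\alpha pe+W+PU\big)=0.$$
For either choice of $\tilde F$ in Step 5, we therefore obtain a relaxed solution by defining
$$\alpha\tilde p\tilde e=\alpha pe+J[\tilde p]-J[p]+\tilde F-W-PU.$$
Since $e$ and $\nabla u$ are bounded, (2), (7), (8) and (10) give $\|\tilde e-e-e_1\|_r=o(1)$, where
$$e_1=\frac{\tilde F-P\dot X-(\alpha_*\tilde p+\sigma)\nabla P}{\alpha\tilde p}.$$
For both choices, $e_1$ will be bounded in $L^r$ and supported in a ball of radius $R$. The $L^r$ norm of $e$ on that ball is $o(1)$. Hence
$$\|\tilde e\|_r^r\le\|e\|_r^r+\|e_1\|_r^r+o(1).\tag{11}$$

*Step 5: The new defect.* In case (b), take $\tilde F=0$. Then $|e_1|\le C(|\dot X|\mathbf 1_{P>0}+|\nabla P|)$, and (6) and (11) prove the claim.

In case (a), take
$$\tilde F=(1-\kappa^2)P\dot X+(\alpha_*\tilde p+\sigma)\nabla P.$$
Now $|e_1|\le C\kappa^2|\dot X|\mathbf 1_{P>0}$, so $\|e_1\|_r^r\le CM^{r/2}\kappa^{1+r}$ by (6). To estimate $\tilde F$, write
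$$\tilde F=PY+\big(\alpha_*(p+\Theta)+\sigma\big)\nabla P,\qquad Y=(1-\kappa^2)\dot X+\alpha_*\nabla P.$$
The $L^1$ norm of the second term is at most $C_*\|\nabla P\|_1+C\|\Theta\|_{r'}\|\nabla P\|_r=o(1)$.

During compression and expansion, (5) gives $\|PY\|_1\le M/2$. During flight, (5) gives $Y\cdot\xi\ge M/(2\mu)$, and hence
$$|Y|\le Y\cdot\xi+\frac{|\alpha_*\nabla^\perp P|^2}{2\,Y\cdot\xi}\le\Big(1-\frac{15}{16}\kappa^2\Big)\frac M\mu+\alpha_*\partial_\xi P.$$
By (7), $\int\alpha_*P\,\partial_\xi P=-\frac12\int P^2\partial_\xi\alpha_*=o(1)$. Thus $\|\tilde F\|_1\le(1-\frac{15}{16}\kappa^2)M+o(1)$ at all times, which proves (a). ∎

*Proof of Theorem 1.* Let $g=-\partial_t\bar p-\nabla\cdot J[\bar p]$. It is smooth, compactly supported in space, and has zero spatial integral.

We may assume $g(0)=g(T)=0$. To arrange this, add $\chi_0(t)g(0)+\chi_1(t)g(T)$ to $\bar p$. Here $\chi_0,\chi_1$ are smooth, uniformly small, and vanish at both endpoints, with $\dot\chi_0(0)=\dot\chi_1(T)=1$ and $\dot\chi_0(T)=\dot\chi_1(0)=0$.

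For a cutoff $\chi\in C_c^\infty(0,T)$, the triple
$$p=\bar p,\qquad e=-\frac{(1-\chi)\mathcal B_\Omega g}{\alpha\bar p},\qquad F=\chi\,\mathcal B_\Omega g$$
is a relaxed solution. Since $g$ vanishes at the endpoints, we can choose $\chi$ to make $\|e\|_{\infty,r}$ as small as we wish.

Fix $\underline p=\frac12\min\bar p$ and $M_0>\|F\|_{\infty,1}$. Apply Lemma 3(a) $k$ times, with the successive bounds $(1-\kappa^2/2)^iM_0$, and then apply Lemma 3(b) once. The result solves (1). Since $\sum_i(1-\kappa^2/2)^{ir/2}\le C\kappa^{-2}$, the total increase of $\|e\|_{\infty,r}^r$ is at most
$$CM_0^{r/2}\Big(\kappa^{r-1}+(1-\kappa^2/2)^{kr/2}\Big).$$
As $r>1$, this is arbitrarily small if we first take $\kappa$ small and then $k$ large. The finitely many changes of $p$ preserve its endpoints and can be made arbitrarily small in $\|\cdot\|_{\infty,2}$. Finally, take $\epsilon=0$ and $\epsilon_g=p_*e$. ∎

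**Remark 2.** Theorem 1 holds for every $\alpha$ and $\sigma$ allowed in Section III, so tuning the gain does not help. It is a worst-case statement about the mean-field model. The errors are very large on very small sets, and $\widehat{\nabla p}$ is not the gradient of $\hat p$. We do not claim that a particular filter produces them.

### B. Stability above the threshold

**Theorem 2.** *Let $r_c<r\le2$ and $2\le q<r^*$. Every solution of (1) satisfies*
$$\|\Phi(t)\|_q\le C\mathrm e^{-ct}\big(\|\Phi(0)\|_q^{2/q}+\|\Phi(0)\|_q\big)+C\big(\delta^{1/q}+\delta\big),$$
*where $\delta=\|\epsilon\|_{\infty,r}+\|\epsilon_g\|_{\infty,r}$.*

The usual $L^2$ energy estimate leads to the term $\int p|e|^2$, which $\delta$ does not control. We replace the energy by an envelope whose first variation is Lipschitz.

Define $G$ on $[0,\infty)$ by $G''(w)=(1+w)^{q-2}$ and $G(1)=G'(1)=0$. Put $E(p)=\int G(u)p_*$. Up to constant factors,
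$$E(p)\asymp\|\Phi\|_2^2+\|\Phi\|_q^q,\qquad(1+E(p))^{1/q}\asymp\|p\|_q.\tag{12}$$
Let $G^*(z)=\sup_{w\ge0}(zw-G(w))$. This function is nondecreasing. Its derivative is 1-Lipschitz, vanishes for $z\le G'(0)$, and inverts $G'$ for $z\ge G'(0)$. For a bounded density $p$ and $\tau>0$, set
$$\mathcal Q_\tau\varphi(x)=\min_{y\in\bar\Omega}\Big\{\varphi(y)+\frac{|x-y|^2}{2\tau}\Big\},$$
$$V(p,\tau)=\sup_{\varphi\in C(\bar\Omega)}\Big\{\int p\,\mathcal Q_\tau\varphi-\int G^*(\varphi)p_*\Big\}.\tag{13}$$
The choice $\varphi=0$ gives $V\ge0$. Since $\mathcal Q_\tau\varphi\le\varphi$, we also have $V\le E$.

**Lemma 4.** *Problem (13) has a maximizer $\varphi$ such that, with $\psi=\mathcal Q_\tau\varphi$,*
$$\varphi(y)=\max_{x\in\bar\Omega}\Big\{\psi(x)-\frac{|x-y|^2}{2\tau}\Big\}.\tag{14}$$
*The function $w=(G^*)'(\varphi)$ is Lipschitz, and $\nu=wp_*$ is a density. The maps $S=x-\tau\nabla\psi$ and $\tilde S=y+\tau\nabla\varphi$ satisfy the hypotheses of Lemma 2 for $(p,\nu)$ and $(\nu,p)$ respectively, and $\tilde S\circ S=\mathrm{id}$ $p$-almost everywhere. Moreover,*
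$$V=\int G(w)p_*+\frac\tau2D,\qquad D:=\int p|\nabla\psi|^2=\int\nu|\nabla\varphi|^2.\tag{15}$$

*Proof.* Replacing $\varphi$ by the right side of (14) does not increase $\varphi$ and leaves $\mathcal Q_\tau\varphi$ unchanged. So we may maximize over functions satisfying (14), and these are equi-Lipschitz. The objective is at most $\max\varphi-G^*(\min\varphi)$, and $G^*(z)\ge\max\{-G(0),2z-G(2)\}$. Hence a maximizing sequence is bounded. The Arzelà–Ascoli theorem and one more replacement give a maximizer satisfying (14).

The functions $|x|^2/2-\tau\psi$ and $|y|^2/2+\tau\varphi$ are maxima of affine functions with slopes in $\bar\Omega$. They therefore extend to convex functions on $\mathbb R^n$ with gradients in $\bar\Omega$. For almost every $x$, the point $S(x)$ is the unique minimizer in $\mathcal Q_\tau\varphi(x)$.

As in [11], differentiating the objective in a continuous direction $\chi$ gives $\int\chi(S)p=\int\chi wp_*$. Thus $S$ pushes $p$ forward to $\nu$. At $y=S(x)$, the maximum in (14) is attained at $x$. Since $\nu$ is absolutely continuous, it follows that $\tilde S(S(x))=x$ for $p$-almost every $x$. Finally, $\varphi w-G^*(\varphi)=G(w)$ gives (15). ∎

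We now express $\tau$ through a length $\rho$ and a height $A$.

**Lemma 5.** *There is $\rho_0\in(0,1]$ with the following property. Let $p$ be a bounded density with $1+E(p)\le N^q$. Let $0<\rho\le\rho_0$, and put*
$$A=N\rho^{-n/q},\qquad\tau=\rho^2A^{1-q}.\tag{16}$$
*Then:*

*(i) $\varphi\le CA^{q-1}$ and $w\le CA$, and $|\nabla\psi|\le CA^{q-1}/\rho$ $p$-almost everywhere;*

*(ii) if $p\in H^1$, then $-\int J[p]\cdot\nabla\psi\ge c(V+A^{2-q}D)$;*

*(iii) if $q\ge r'$, then $\|p\nabla\psi\|_{r'}\le CN^q\rho^{-1-n/r}$;*

*(iv) $1+V\le CA^{q-k}\|p\|_k^k$ for $1\le k\le q$.*

*Proof.* (i) Let $\psi$ attain its maximum at $x_0$. By (14), $\varphi\ge\psi(x_0)-A^{q-1}/2$ on $B(x_0,\rho)\cap\Omega$, a set of measure at least $c\rho^n$. Since $\int G(w)p_*\le N^q=A^q\rho^n$, this set contains a point where $w\le CA$. At that point, $\varphi\le G'(w)\le CA^{q-1}$. Hence $\max\varphi\le\max\psi\le CA^{q-1}$, and $w\le CA$ everywhere.

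For $p$-almost every $x$ we have $w(S(x))>0$, and so $\varphi(S(x))\ge G'(0)$. Therefore
$$\frac{|x-S(x)|^2}{2\tau}=\psi(x)-\varphi(S(x))\le CA^{q-1}.$$
This gives $|x-S(x)|\le C\rho$ and the bound on $\nabla\psi$.

(ii) We have $-J[p]=a_1\nabla u+a_2\nabla(u^2)$, with $a_1=\sigma p_*$ and $a_2=\alpha p_*/2$. Fix $i\in\{1,2\}$, and write
$$b=\nabla\log a_i,\qquad y=S(x),\qquad z=y-x,\qquad\lambda^n=p(x)/\nu(y),$$
$$\mu_x=\frac{a_i(x)}{p_*(x)}u(x)^{i-1},\qquad\mu_y=\frac{a_i(y)}{p_*(y)}w(y)^{i-1}.$$
Apply Lemma 2 to $S$ with $f=a_iu^i$, and to $\tilde S$ with $f=a_iw^i$. Change variables by $y=S(x)$ in the second inequality and add the two. This gives
$$\tau\int a_i\big[\nabla(u^i)\cdot\nabla\psi-\nabla(w^i)\cdot\nabla\varphi\big]\ge\int p\,\Gamma,$$
where
$$\Gamma=\mu_x\big[n(\lambda-1)+b(x)\cdot z\big]+\mu_y\big[n(\lambda^{-1}-1)-b(y)\cdot z\big].$$
Since $\lambda^{-1}-1\ge1-\lambda$ and $b$ is Lipschitz,
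$$\Gamma\ge(\mu_x-\mu_y)\big[n(\lambda-1)+b(x)\cdot z\big]-C\mu_y|z|^2.\tag{17}$$

For $i=1$ we have $\mu_x=\mu_y$. For $i=2$ we have $\log(\mu_x/\mu_y)=n\log\lambda+O(|z|)$. Choose a large constant $C_1$, and then $\rho_0$ so small that $C_1|z|\le1$; this is possible because $|z|\le C\rho$. If $|\log\lambda|\ge C_1|z|$, both factors of the product in (17) have the sign of $\log\lambda$. Otherwise the product is $O(\mu_y|z|^2)$. In all cases $\Gamma\ge-CA|z|^2$.

Set $I=\int(1+w)^{q-1}|\nabla w|^2$. We have $\varphi=G'(w)$ on $\{w>0\}$, and $\nabla w=0$ almost everywhere on $\{w=0\}$. Summing over $i$ and using (i) and (15), we obtain
$$-\int J[p]\cdot\nabla\psi\ge cI-CA\tau D,\qquad D\le CA^{q-2}I.$$
Thus $A\tau D\le C\rho^2I$, and this term is absorbed when $\rho_0$ is small.

It remains to show $V\le CI$. Put $g=(1+w)^{q/2}$. We use the convexity of $G$, the identity $\int wp_*=1$, the inequality $(s-t)(s^{q-1}-t^{q-1})\le(s^{q/2}-t^{q/2})^2$ for $s,t>0$, and Poincaré's inequality:
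$$\begin{aligned}\int G(w)p_*&\le\int(w-1)G'(w)p_*\\&=\frac12\iint\big(w(x)-w(y)\big)\big(G'(w(x))-G'(w(y))\big)p_*(x)p_*(y)\\&\le C\iint|g(x)-g(y)|^2\le C\int|\nabla g|^2\le CI.\end{aligned}$$
Together with (15) and $\tau D\le CI$, this proves (ii).

(iii) Let $L=A^{q-1}/\rho$. By (15), $D\le2N^q/\tau=2L^2A\rho^n$. Split the integral into the sets $\{p\le A\}$ and $\{p>A\}$. Since $2\le r'\le q$, part (i) gives
$$\int|p\nabla\psi|^{r'}\le CA^{r'-1}L^{r'-2}D+CL^{r'}A^{r'-q}N^q\le C(AL)^{r'}\rho^n.$$
This is (iii), because $AL\rho^{n/r'}=N^q\rho^{-1-n/r}$.

(iv) We have $V\le\int(\varphi u-G^*(\varphi))p_*$. Where $u\le A$, the bracket is at most $G(u)\le CA^{q-k}(1+u^k)$. Where $u>A$, it is at most $CA^{q-1}u+G(0)\le CA^{q-k}u^k$. Integrate and use $\|p\|_k\ge c$. ∎

**Lemma 6.** *There is $\theta>0$ with the following property. Let $p$ be a solution with $1+E(p(t))\le N^q$ on $[t_0,t_1]$. Define $A(t)$ and $\tau(t)$ by (16), with*
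$$\rho(t)=\min\Big\{\rho_0,\big(\theta N(t_1-t)\big)^{1/(2+n/q)}\Big\}.$$
*Then $V(t)=V(p(t),\tau(t))$ is locally absolutely continuous on $[t_0,t_1)$, tends to $E(p(t_1))$ as $t\uparrow t_1$, and satisfies*
$$\dot V\le-cV+C\delta\|p\nabla\psi\|_{r'}\quad\text{for almost every }t.\tag{18}$$

*Proof.* For $\tau$ bounded away from zero, the functions $\mathcal Q_\tau\varphi$ are Lipschitz in $(x,\tau)$, uniformly in $\varphi$. The weak form of (1) then gives local absolute continuity.

Take a time $t$ at which $V$ and $\tau$ are differentiable, $p(t)\in H^1$, and the flux has a Lebesgue point in $L^1(\Omega)$. Freeze the maximizer $\varphi$ at this time. The resulting objective in (13) lies below $V$ and touches it at $t$, so the two derivatives agree. Since $\partial_\tau\mathcal Q_\tau\varphi=-|\nabla\psi|^2/2$ almost everywhere,
$$\dot V=-\frac{\dot\tau}2D+\int\nabla\psi\cdot(J[p]-\alpha pe).$$
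Either $\dot\tau=0$, or $t_1-t=\rho^2/(\theta A)$ and $|\dot\tau|\le C\tau/(t_1-t)=C\theta A^{2-q}$. For small $\theta$, Lemma 5(ii) and Hölder's inequality give (18).

Finally, $V\le E$, and $\mathcal Q_\tau\varphi\to\varphi$ uniformly as $\tau\to0$. Testing (13) with continuous functions that approximate $G'(u(t_1))$ boundedly almost everywhere proves the stated limit. ∎

*Proof of Theorem 2.* Write $f_q(t)=(1+E(p(t)))^{1/q}$, which is continuous in $t$, and set
$$\omega_q=\frac{1+n/r}{2+n/q}.$$
The condition $q<r^*$ says exactly that $\omega_q<1$. If $q\ge r'$, then Lemma 5(iii) gives, in the setting of Lemma 6,
$$\|p\nabla\psi\|_{r'}\le CN^q\big[1+(N(t_1-t))^{-\omega_q}\big].\tag{19}$$

*Step 1: Smoothing.* Let $r'\le m<r^*$ and $1\le k<m$. Such an $m$ exists because $r>r_c$. We claim that if $\|p\|_k\le M$ on $[0,t]$, then
$$\|p(t)\|_m\le C\big(\delta+M+M(Mt)^{-\gamma_0}\big),\qquad\gamma_0=\frac{n/k-n/m}{2+n/k}.\tag{20}$$
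We use Lemmas 4–6 with $m$ in place of $q$. Let $t_1\in(0,t]$ maximize $s^{\gamma_0}f_m(s)$ on $[0,t]$. Put $N=2^{\gamma_0}f_m(t_1)$ and $t_0=t_1-\min\{t_1/2,1/N\}$. Then $f_m\le N$ on $[t_0,t_1]$. Integrating (18) with (19), and applying Lemma 5(iv) at $t_0$, gives
$$N^m\le CA(t_0)^{m-k}M^k+C\delta N^{m-1}.$$
Since $N^m=A^m\rho^n$, either $N\le C\delta$ or $N\rho(t_0)^{n/k-n/m}\le CM$. Also $\rho(t_0)\ge c\min\{1,Nt_1\}^{1/(2+n/m)}$. Solving for $N$ gives
$$N\le C\big(\delta+M+M(Mt_1)^{-\gamma_0}\big).$$
Now (20) follows from $t^{\gamma_0}f_m(t)\le t_1^{\gamma_0}N$. Taking $k=M=1$ and $m=\max\{q,r'\}$, we get
$$\|p(t)\|_q\le C(1+\delta)\qquad\text{for }t\ge1.\tag{21}$$

*Step 2: The error term.* Suppose that $N\ge\delta$ and $f_q\le N$ on $[0,t_1]$. We claim that
$$\|p\nabla\psi\|_{r'}\le CN^q\big[1+(Nt)^{-\omega_q}+(N(t_1-t))^{-\omega_q}\big].\tag{22}$$
For $q\ge r'$ this follows from (19). For $q<r'$, use (20) with $k=q$, $m=r'$ and $M=CN$, together with Lemma 5(i):
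$$\|p(t)\|_{r'}\le CN\big[1+(Nt)^{-\gamma_0}\big],\qquad|\nabla\psi|\le CN^{q-1}\big[1+(N(t_1-t))^{-\gamma_1}\big].$$
Here $\gamma_1=(1+n-n/q)/(2+n/q)$, and the second bound holds $p$-almost everywhere. Since $\gamma_0+\gamma_1=\omega_q$, Young's inequality gives (22).

*Step 3: A uniform bound.* We claim that
$$\max_{[0,T]}f_q\le C(f_q(0)+\delta).\tag{23}$$
Let the maximum be $N=f_q(t_1)$. We may assume $N\ge\delta$ and $t_1>0$. With $t_0=\max\{0,t_1-1/N\}$, inequalities (18) and (22) give
$$N^q\le1+V(t_0)+C\delta N^{q-1}.$$
If $t_0=0$, then $1+V(t_0)\le f_q(0)^q$. Otherwise $\rho(t_0)\ge c$, and Lemma 5(iv) with $k=1$ gives $1+V(t_0)\le CN^{q-1}$. Both cases yield (23).

*Step 4: Decay.* If $\delta\ge1$, the theorem follows from (23) for $t\le1$ and from (21) for $t\ge1$.

Let $\delta\le1$, and write $E(t)=E(p(t))$. By (23), we may take $N=Cf_q(0)$ in (22). Multiplying (18) by $\mathrm e^{ct}$ and integrating up to an arbitrary final time gives
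$$E(t)\le\mathrm e^{-ct}E(0)+C\delta\,(1+E(0)).$$
In particular, $E(t)\le CE(0)+C\delta$ for $t\le1$. For $t\ge1$, apply the same estimate starting from time $1$, where $E(1)\le C$ by (21). Altogether, $E(t)\le C\mathrm e^{-ct}E(0)+C\delta$ for all $t$. By (12), this proves the theorem. ∎

### C. The exact range of norms

It remains to show that $q$ cannot reach $r^*$. An error of size $\delta$ can raise a spike of $L^{r^*}$ norm $c\delta$ at any small scale. We raise many spikes in succession, each before the earlier ones have decayed.

**Theorem 3.** *Let $1\le r<n$. For all $\delta,L>0$ there is a piecewise smooth solution of (1), on some interval $[0,T]$, with*
$$p(0)=p_*,\qquad\epsilon=0,\qquad\|\epsilon_g\|_{\infty,r}\le\delta,\qquad\|\Phi(T)\|_{r^*}\ge L.$$

*Proof.* Suppose that at time $t_1$ we have reached a smooth positive density $p_1$ that equals $p_*$ near $\partial\Omega$ and on an open ball $B\Subset\Omega$ with center $x_0$. Let $J_1$ be $J[p_1]$ evaluated at time $t_1$. Fix a density $\zeta_0\in C_c^\infty(B)$, and put
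$$\vartheta=c_1\delta R^{n+1-n/r}\big(\eta_R(\cdot-x_0)-\zeta_0\big).$$
As $R\to0$, the negative part of $\vartheta$ tends to zero uniformly, and
$$\|\vartheta\|_r\to0,\qquad\|\nabla\vartheta\|_r\to c_1\delta\|\nabla\eta\|_r,\qquad\|\vartheta\|_{r^*}\to c_1\delta\|\eta\|_{r^*}.$$
On $[t_1,t_1+s]$, define
$$p=p_1+(t-t_1)\big(\vartheta/s-\nabla\cdot J_1\big),\qquad\alpha pe=J[p]-J_1+\mathcal B_B\vartheta/s.$$
For small $s$ and $R$, this is a positive solution of (1).

Outside $B$, both $e$ and $p-p_1$ are $O(s)$, independently of $R$. Inside $B$ we have $J_1=0$ and $p\ge p_*/2$, so (2) gives
$$|e|\le C\big(|\nabla\vartheta|+|\vartheta|+|\mathcal B_B\vartheta|/s\big),$$
with $C$ independent of $p_1$ and $B$. Fix $c_1$ small in terms of this constant. Then choose $s$ small, and finally $R$ small. The input $\epsilon_g=p_*e$ satisfies $\|\epsilon_g\|_r\le\delta$, and $\|\Phi\|_{r^*}^{r^*}$ increases by at least $c\delta^{r^*}$, with $c$ independent of $p_1$ and $B$.

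The new density still equals $p_*$ near $\partial\Omega$, and on every open ball disjoint from $B$ on which $p_1=p_*$. Starting from $p_*$, repeat the step in sufficiently many disjoint balls chosen in advance. ∎

We can now answer both problems.

**Theorem 4** (Exact range). *Under the assumptions of Section III, let $1\le r\le2\le q<\infty$. System (1) is $(r,q)$-ISS if and only if*
$$r>\frac{2n}{n+1}\qquad\text{and}\qquad\frac1q>\frac1r-\frac1n.$$

*Proof.* Sufficiency is Theorem 2.

If $r\le r_c$, apply Theorem 1 to a path with $\bar p(0)=p_*\ne\bar p(T)$. Since $\Omega$ is bounded, ISS would give $\|\bar p(T)-p_*\|_q\le\gamma(C\delta)$ for every $\delta>0$, which is impossible.

If $q\ge r^*$, then $r<n$ because $q$ is finite. For the solutions of Theorem 3, ISS would give $L\le C\gamma(\delta)$ for every $L$, which is again impossible. ∎

**Remark 3.** For the $L^2$ tracking error used in [1], the error exponent can be lowered from $2$ to any $r>4/3$ in the plane, and to any $r>3/2$ in three dimensions, but not to these values. With $L^2$ errors, the tracking exponent can be raised to any finite $q$ in the plane, and to any $q<6$ in three dimensions, but not to $6$.

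## V. Conclusion

We determined all exponents $1\le r\le2\le q<\infty$ for which the feedback law of [1] is ISS from $L^r$ estimation errors to the $L^q$ tracking error, in the mean-field model with smooth, uniformly positive coefficients. Above $r=2n/(n+1)$, the only restriction is the strict scaling condition on $q$. At and below that value, a small $L^r$ error gives no guarantee that the swarm stays near its target. Our constructions do not decide whether the threshold changes when the estimates are constrained by $\widehat{\nabla p}=\nabla\hat p$.
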